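\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\up}{^{\uparrow}}

\title{It Is Undecidable Whether a Word Equation Constrains\\ the Lengths of Two of Its Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to solve word equations with length constraints is to replace the equations by a Presburger formula that describes the lengths of their solutions. Such a formula does not always exist. We ask whether one can tell when it exists, and whether one can find it when it does. The answer to both questions is no, already for the lengths of two designated variables of a single word equation in eight variables, over any finite alphabet with at least two letters. The other six variables are existentially quantified, and the equation carries no length or regular constraints.

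We prove three main results about these equations. First, deciding whether every pair of lengths occurs in some solution is $\Pi^0_1$-complete. Second, deciding whether the set of pairs that occur is Presburger-definable is $\Sigma^0_2$-complete. Third, even under the promise that at most one pair is missing, a defining formula cannot be computed, and its size has no computable bound. All three follow from a construction that puts the missing pairs in bijection with any given recursively enumerable set. It reads the run of Euclid's algorithm on the two lengths as the computation history of a counter machine.
\end{abstract}

\section{Introduction}

Makanin proved that satisfiability of word equations is decidable~\cite{makanin}. Program analysis tools also need to compare the lengths of strings, and satisfiability of word equations together with linear length constraints has recently been shown to be undecidable~\cite{gambhir,ms}. A decision procedure for such formulas must therefore confine itself to a class of well-behaved inputs.

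Ganesh, Minnes, Solar-Lezama and Rinard~\cite{gmsr} describe one way to obtain such a class. They replace an equation by the length constraints that it implies, and pass these, with the given length constraints, to a procedure for Presburger arithmetic. They carry this out for equations in \emph{solved form}, assuming an algorithm that finds a solved form whenever there is one. As the main obstacle to going further, they single out the question of whether the implied length constraints have a finite representation. Lin and Majumdar later showed that, in Presburger arithmetic, they sometimes do not~\cite{lm}.

This leaves open how far the method reaches. It does not need a solved form. It only needs a Presburger formula for the possible lengths of those variables that the length constraints mention, and one might hope to compute this formula whenever it exists.

\medskip
\noindent\textbf{Problem Statement:} Let $E$ be a word equation, and let $X$ and $Y$ be two of its variables. Let $L(E)$ be the set of pairs $(|X|,|Y|)$ that occur in solutions of $E$, and call all other pairs \emph{missing}. We consider three questions. Can we decide whether $E$ implies any constraint at all on these two lengths, that is, whether some pair is missing? Can we decide whether $L(E)$ is Presburger-definable? If we are told that it is, can we compute a formula for it?

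\subsection*{Summary of Contributions:}

Our results concern a single word equation in at most eight variables, over any fixed finite alphabet with at least two letters. Only the lengths of $X$ and $Y$ are recorded.

\begin{enumerate}
\item For a family of nonlinear recurrences $z_0,z_1,z_2,\ldots$, we construct equations whose missing pairs are exactly the pairs $(z_n,z_{n+1})$ with $n\geq 1$. (Section~\ref{sec:missing})

\item For every recursively enumerable set $R\subseteq\N$, we construct an equation whose missing pairs are in bijection with $R$. The element of $R$ is read off from the power of $2$ that divides the first length. (Section~\ref{sec:undec})

\item We deduce that all three questions have negative answers. The first is equivalent to the halting problem, and the second is $\Sigma^0_2$-complete. The answer to the third remains negative for equations with at most one missing pair. (Section~\ref{sec:undec})
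\end{enumerate}

Section~\ref{sec:prelim} fixes notation and recalls the facts that we use. Section~\ref{sec:missing} contains the constructions on words, and Section~\ref{sec:undec} contains the simulation of counter machines and its consequences. Section~\ref{sec:related} compares our results with earlier work, including the recent undecidability theorems.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Syntax and Semantics}

We fix a finite alphabet $\Sigma$ that contains two distinct letters $a$ and $b$. We write $\epsilon$ for the empty word, $|w|$ for the length of $w$, and $\N$ for $\{0,1,2,\ldots\}$. A \emph{term} is a concatenation of letters and string variables. A \emph{word equation} is an equality of two terms, and a \emph{positive formula} is built from word equations using $\wedge$ and $\vee$. A \emph{solution} assigns words in $\Sigma^*$ to the variables so that the formula becomes true.

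Two variables $X$ and $Y$ are designated throughout. The \emph{length set} of a positive formula $\phi$ is
\[
L(\phi)=\{(|\sigma(X)|,|\sigma(Y)|) : \sigma \text{ is a solution of } \phi\}.
\]
The \emph{missing pairs} of $\phi$ are the elements of $\N^2\setminus L(\phi)$. We have $L(\phi\vee\psi)=L(\phi)\cup L(\psi)$, even when $\phi$ and $\psi$ share variables.

Given an equation $E$ and a pair $(p,q)$, it is decidable whether $(p,q)\in L(E)$. We substitute words of lengths $p$ and $q$ for $X$ and $Y$ in all possible ways and apply Makanin's algorithm~\cite{makanin}.

A nonempty word is \emph{primitive} if it is not a power of a shorter word. We use two standard facts about a primitive word $D$~\cite{lothaire}. The words that commute with $D$ are exactly its powers, and $D$ occurs in $DD$ only as a prefix and as a suffix.

\subsection{Representation of Length Sets}

A subset of $\N^2$ is definable in Presburger arithmetic if and only if it is a finite union of sets of the form
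\[
\{\mathbf c+s_1\mathbf d_1+s_2\mathbf d_2 : s_1,s_2\in\N\},\qquad \mathbf c,\mathbf d_1,\mathbf d_2\in\N^2 .
\]
This is the theorem of Ginsburg and Spanier~\cite{gs}, together with the fact that the periods of each piece can be taken to be linearly independent~\cite{ito}. We allow $\mathbf d_i=0$. Since Presburger arithmetic is decidable, such a union can be computed from a defining formula. We call these sets \emph{Presburger sets}.

\subsection{From Formulas to Equations}

The following construction is due to Karhum\"aki, Mignosi and Plandowski~\cite{kmp}. We include a proof because we need the number of new variables to be independent of the formula.

\begin{lemma}\label{lem:single}
From a positive formula $\phi$ one can compute a word equation $E$, with two additional variables $Z$ and $Z'$, such that $\phi$ is equivalent to $\exists Z\,\exists Z'\,E$.
\end{lemma}

\begin{proof}
The conjunction of $u=v$ and $u'=v'$ is equivalent to $uau'ubu'=vav'vbv'$. Indeed, comparing halves gives $uau'=vav'$ and $ubu'=vbv'$, and if $|u|\neq|v|$ then one letter equals both $a$ and $b$. So we may assume that $\phi$ is a disjunction of equations $u_i=v_i$ for $1\le i\le k$.

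Let $u=au_1\cdots u_k$, and let $r_i$ be the same term with the factor $u_i$ replaced by $v_i$. Then $\phi$ says that $u=r_i$ for some $i$. Put $w=ur_1\cdots r_k$ and $D=wawb$, and let $E$ be
\[
Z\,DD\,u\,DD\,Z' \;=\; DD\,r_1\,DD\,r_2\cdots DD\,r_k\,DD .
\]
If $u=r_i$, then suitable $Z$ and $Z'$ exist.

For the converse, fix a solution of $E$ and let $d=|D|$. The word $D$ has no period between $1$ and $|w|$, since such a period would force $wa$ and $wb$ to end in the same letter. Hence two occurrences of $D$ never start at a distance between $1$ and $|w|$. As $wa\neq wb$, it also follows that $D$ is primitive.

We claim that $DD$ occurs on the right hand side only where it is displayed. Otherwise an occurrence starts $o$ letters after the start of the displayed block preceding some $r_i$, with $0<o<2d+|r_i|$. If $o<d$ or $o>d+|r_i|$, one of its two copies of $D$ lies strictly inside a displayed $DD$. If $d<o\le d+|r_i|$, its first copy starts $o-d$ letters after a displayed copy. If $o=d$, its second copy starts $|r_i|$ letters before a displayed copy. All three cases are impossible, because $1\le|r_i|\le|w|$.

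Thus the two blocks $DD$ on the left coincide with displayed blocks on the right. These are consecutive, since $|u|<2d$. So $u=r_i$ for some $i$.
\end{proof}

\subsection{Examples}

\begin{example}
The equation $X=abY$ is in solved form. Its length set is the Presburger set $\{(q+2,q):q\in\N\}$.
\end{example}

\begin{example}\label{ex:coprime}
The length set of $XY=Wab\wedge YX=Wba$ consists of the pairs of coprime positive integers, as follows from Lemma~\ref{lem:standard} below. In other words, this formula detects that Euclid's algorithm, started on $(|X|,|Y|)$, reaches the pair $(1,1)$.
\end{example}

\section{The Missing Pairs Theorem}
\label{sec:missing}

In this section we construct equations whose missing pairs are consecutive terms of a recurrence.

\subsection{Proof Idea}

A pair of integers determines a whole sequence of integers, namely its remainders under Euclid's algorithm. We treat this sequence as a computation history, and we write a formula that has a solution with lengths $(p,q)$ exactly when the history of $(p,q)$ contains an error.

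Word equations cannot express that two arbitrary words have equal length~\cite{bs}. So we have no direct way to apply two separate tests to the same number, and we will only ever take unions of length sets. Each kind of error must therefore be produced by a single construction on words.

There are two steps. First, we replace the letters $a$ and $b$ in Example~\ref{ex:coprime} by words that range over a simple family. This detects that Euclid's algorithm passes through a pair in a prescribed set. Second, we show that finitely many such sets describe the ways in which a quotient can differ from a prescribed affine function of the remainder.

\subsection{Templates}

A \emph{form} is an expression $c_0+c_1s_1+c_2s_2+c_3s_3$ in three parameters $s_1,s_2,s_3$, with all $c_i\in\N$. A \emph{template} consists of the following data.
\begin{itemize}
\item Each parameter is declared to be \emph{free} or \emph{tied}.
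\item Each tied parameter has a \emph{modulus}. This is a form that involves only free parameters and has constant term at least $3$.
\item There are two \emph{output} forms $f$ and $g$.
\end{itemize}
A vector $s\in\N^3$ is \emph{allowed} if each tied parameter is a multiple, possibly zero, of its modulus. The template \emph{generates} the set of pairs $(f(s),g(s))$ with $s$ allowed. A set is \emph{simple} if it is a finite union of sets generated by templates, and we assume that it is given by a list of these templates.

Every Presburger subset of $\N^2$ is simple, using free parameters only. The image of a simple set under a linear map $\N^2\to\N^2$ with coefficients in $\N$ is again simple.

\subsection{Running Euclid's Algorithm Backwards}

For $G\subseteq\N^2$, let $G\up$ be the smallest set that contains $G$ and is closed under the maps $(p,q)\mapsto(p+q,q)$ and $(p,q)\mapsto(p,p+q)$.

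Call a pair of nonempty words $(u,v)$ \emph{marked} if both of the following hold.
\begin{itemize}
\item The only nonempty word that is a prefix of $uv$ and a suffix of $vu$ is $u$.
\item The only nonempty word that is a prefix of $vu$ and a suffix of $uv$ is $v$.
\end{itemize}
For $(u,v)=(a,b)$, the next lemma belongs to the classical theory of standard Sturmian words~\cite{dlm,lothaire}. Gambhir~\cite{gambhir} uses equations of the same shape with tagged words.

\begin{lemma}\label{lem:standard}
Let $(u,v)$ be marked. Words $X$ and $Y$ satisfy
\begin{equation}\label{eq:standard}
XY=Wuv\;\wedge\;YX=Wvu
\end{equation}
for some word $W$ if and only if $(X,Y)$ is obtained from $(u,v)$ by zero or more steps $(X,Y)\mapsto(YX,Y)$ and $(X,Y)\mapsto(X,XY)$.
\end{lemma}

\begin{proof}
($\Leftarrow$) The pair $(u,v)$ satisfies \eqref{eq:standard} with $W=\epsilon$. The two steps preserve \eqref{eq:standard}, with $W$ replaced by $YW$ and by $XW$, respectively.

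($\Rightarrow$) We use induction on $|W|$. Since $(u,v)$ is marked, $uv\neq vu$. Hence $XY\neq YX$, and so $X$ and $Y$ are nonempty.

Suppose that $W$ is shorter than both $X$ and $Y$. Then $X=WX'$ and $Y=WY'$ with $X'$ and $Y'$ nonempty, and \eqref{eq:standard} gives
\[
X'WY'=uv,\qquad Y'WX'=vu .
\]
Since $(u,v)$ is marked, $X'=u$ and $Y'=v$. Comparing lengths gives $W=\epsilon$, so $(X,Y)=(u,v)$.

Otherwise $|W|\geq\min(|X|,|Y|)$. If $|Y|\le|X|$, then $Y$ is a prefix of $W$ by the second equation, and hence a prefix of $X$ by the first. Write $W=YW'$ and $X=YX'$. Cancelling $Y$ gives $X'Y=W'uv$ and $YX'=W'vu$. The induction hypothesis applies to $(X',Y)$, and one more step gives $(X,Y)$. If $|X|\le|Y|$, then in the same way $W=XW'$ and $Y=XY'$, and the induction hypothesis applies to $(X,Y')$.
\end{proof}

\begin{lemma}\label{lem:realize}
From a simple set $G$ one can compute a positive formula with length set $G$. If both entries of every pair in $G$ are at least $7$, one can also compute a positive formula with length set $G\up$. Both formulas use only the variables $X,Y,W,S_1,S_2,S_3$.
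\end{lemma}

\begin{proof}
Taking disjunctions, we may assume that $G$ is generated by one template, with outputs $f$ and $g$. For a form $e=c_0+c_1s_1+c_2s_2+c_3s_3$, let $[e]$ be the term $a^{c_0}S_1^{c_1}S_2^{c_2}S_3^{c_3}$. Let $\psi$ be the conjunction of the equations
\begin{align*}
S_i\,a&=a\,S_i &&\text{for each free } s_i,\\
S_i\,aba\,[m-3]&=aba\,[m-3]\,S_i &&\text{for each tied } s_i \text{ with modulus } m .
\end{align*}
The equations of the first kind say that $S_i\in a^*$. Given these, $aba[m-3]$ has length $m$ and contains exactly one $b$, so it is primitive. The equations of the second kind then say that $S_i$ is a power of this word. Hence, over all solutions of $\psi$, the vector $(|S_1|,|S_2|,|S_3|)$ takes exactly the allowed values. It follows that $\psi\wedge X=[f]\wedge Y=[g]$ has length set $G$.

Now suppose that all entries in $G$ are at least $7$. The zero vector is allowed, so $f$ and $g$ have constant terms at least $7$. Consider the terms
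\[
u=bbaa\,[f-6]\,aa,\qquad v=bbaba\,[g-7]\,aa ,
\]
whose lengths are $f$ and $g$.

We claim that $(u,v)$ is marked under every solution of $\psi$. Each $S_i$ is a product of copies of $a$ and $aba$. So $bb$ occurs in $uv$ and in $vu$ only at the start of $u$ and at the start of $v$. Both $uv$ and $vu$ begin with $bba$ and end with $aa$. Therefore a nonempty word that is a prefix of one and a suffix of the other has length at least $4$. If it is a prefix of $uv$, it begins with $bbaa$, which occurs in $vu$ only at the start of $u$. So it equals $u$. If it is a prefix of $vu$, it begins with $bbab$, which occurs in $uv$ only at the start of $v$. So it equals $v$. This proves the claim.

On lengths, the two steps of Lemma~\ref{lem:standard} act as the two maps that define $G\up$. Hence the conjunction of $\psi$ and \eqref{eq:standard} has length set $G\up$.
\end{proof}

\subsection{Remainder Sequences}

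A \emph{rule} consists of integers $N\geq1$ and $h\geq7$ and, for each residue class modulo $N$, a triple of integers $(\alpha,\beta,\gamma)$ with $\beta\geq1$ and $0\le\gamma<\alpha$. We write $(\alpha_x,\beta_x,\gamma_x)$ for the triple of the class of $x$, and we put
\[
m_x=\alpha_xx+\beta_x .
\]
The \emph{sequence} of the rule is defined by $z_0=1$, $z_1=h$ and
\begin{equation}\label{eq:rec}
z_{n+1}=\frac{r}{\beta_x}\,m_x+\gamma_xx,\qquad\text{where } r=z_{n-1}\text{ and } x=z_n .
\end{equation}
The rule is \emph{admissible} if $\beta_x$ divides $r$ at every step. In that case we can rewrite \eqref{eq:rec} as
\begin{equation}\label{eq:div}
z_{n+1}=\Bigl(\frac{\alpha_xr}{\beta_x}+\gamma_x\Bigr)z_n+z_{n-1},
\end{equation}
where the coefficient of $z_n$ is a positive integer. So the sequence is strictly increasing, and $z_{n-1}$ is the remainder of $z_{n+1}$ modulo $z_n$.

\begin{example}\label{ex:rule}
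Take $N=1$, $h=7$ and $(\alpha,\beta,\gamma)=(1,1,0)$. Then $z_{n+1}=z_{n-1}(z_n+1)$, and the sequence begins $1,7,8,63,512,32319$.
\end{example}

\subsection{Detecting a Wrong Quotient}

The next lemma checks one step of \eqref{eq:rec} by two conditions on $x$ and $y$ in which the remainder $r$ does not appear.

\begin{lemma}\label{lem:quotient}
Let $0<r<x$ and $0\le\gamma<\alpha$ be integers, and let $\beta$ be a positive divisor of $r$. Put $m=\alpha x+\beta$ and $y^*=(r/\beta)m+\gamma x$. Then $y^*\equiv r\pmod x$. A number $y\in\N$ with $y\equiv r\pmod x$ equals $y^*$ if and only if
\begin{enumerate}
\item[(i)] $y\equiv\gamma x\pmod m$, and
\item[(ii)] $y$ is not of the form $im+(\gamma+1+j)x$ with $i,j\in\N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=r/\beta$. Since $m\equiv\beta\pmod x$, we have $y^*\equiv n\beta=r\pmod x$.

($\Rightarrow$) Clearly $y^*$ satisfies (i). Suppose that $y^*=im+(\gamma+1+j)x$. Then $(n-i)m=(1+j)x$, so $0<n-i\le n$, and $x$ divides $(n-i)\beta$. This is impossible, because $0<(n-i)\beta\le r<x$.

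($\Leftarrow$) Since $0\le\gamma x<m$, condition (i) gives $y=im+\gamma x$ for some $i\in\N$. Reducing modulo $x$ gives $i\beta\equiv r$. As $r$ is the least natural number in its class, $i\beta\geq r$, and hence $y\geq y^*$. Since $y\equiv y^*\pmod x$, we have $y=nm+(\gamma+j')x$ for some $j'\in\N$. Condition (ii) forces $j'=0$.
\end{proof}

Given a rule, we define three sets of \emph{bad pairs}:
\begin{align*}
B_0&=\{(x,y): h\le x\le y,\ \ (y\bmod x)<h,\ \ (x,\,y\bmod x)\neq(h,1)\},\\
B_1&=\{(x,y): h\le x\le y,\ \ y\not\equiv\gamma_xx \!\!\pmod{m_x}\},\\
B_2&=\{(x,\ im_x+(\gamma_x+1+j)x): x\geq h,\ \ i,j\in\N\}.
\end{align*}
The set $B_0$ describes a wrong beginning of the sequence. The sets $B_1$ and $B_2$ describe failures of (i) and (ii). Let $B=B_0\cup B_1\cup B_2$. Every $(x,y)\in B$ satisfies $7\le h\le x\le y$.

\begin{lemma}\label{lem:simple}
The set $B$ is simple, and templates for it can be computed from the rule.
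\end{lemma}

\begin{proof}
Let $H\subseteq\N^2$ be a Presburger set whose first entries are at least $7$, and let $\alpha\geq1$ and $\beta\geq0$. Then the set
\begin{equation}\label{eq:shape}
\{(x,\ e+i(\alpha x+\beta)):(x,e)\in H,\ i\in\N\}
\end{equation}
is simple. To see this, write $H$ as a finite union of sets $\{(f(s_1,s_2),g(s_1,s_2)):s_1,s_2\in\N\}$, where $f$ and $g$ are forms. For each piece, let $s_1$ and $s_2$ be free, tie $s_3$ to the modulus $\alpha f+\beta$, and output $f$ and $g+s_3$.

The set $B_0$ has the shape \eqref{eq:shape} with $\alpha=1$, $\beta=0$ and
\[
H=\{(x,e): h\le x\le e<x+h,\ (x,e)\neq(h,h+1)\}.
\]

For $B_1$ and $B_2$ we treat each residue class $\rho$ of $x$ modulo $N$ separately. On such a class the triple $(\alpha,\beta,\gamma)$ is constant, and $m=\alpha x+\beta$ is an affine function of $x$. Both $x$ and $\gamma x$ are less than $m$. So a number $e$ with $x\le e<x+m$ is congruent to $\gamma x$ modulo $m$ exactly when it equals $\gamma x$ or $\gamma x+m$. Hence this part of $B_1$ has the shape \eqref{eq:shape} with
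\[
H=\{(x,e): x\in\rho,\ \ h\le x\le e<x+m,\ \ e\neq\gamma x,\ \ e\neq\gamma x+m\}.
\]

This part of $B_2$ is generated by one template. Let $x_0$ be the least element of $\rho$ that is at least $h$, and let $f=x_0+Ns_1$. Let $s_1$ be free, tie $s_2$ to $\alpha f+\beta$, tie $s_3$ to $f$, and output $f$ and $(\gamma+1)f+s_2+s_3$.
\end{proof}

\subsection{The Missing Pairs Theorem}

\begin{theorem}\label{thm:missing}
From an admissible rule with sequence $(z_n)$ and a Presburger formula defining a set $P\subseteq\N$, one can compute a word equation in at most eight variables whose set of missing pairs is
\[
\{(z_n,z_{n+1}): n\geq1,\ z_n\in P\}.
\]
\end{theorem}

\begin{proof}
Define
\begin{align*}
A&=\{(p,q)\in\N^2: p<h \text{ or } q\le p \text{ or } p\notin P\},\\
C&=\{(x+y,y):(x,y)\in B\}\ \cup\ \{(y,x+y):(x,y)\in B\}.
\end{align*}
The set $A$ is a Presburger set. By Lemma~\ref{lem:simple}, the sets $B$ and $C$ are simple, and all entries in $C$ are at least $7$. Lemma~\ref{lem:realize} gives a positive formula in six variables with length set $A\cup B\cup C\up$. Lemma~\ref{lem:single} turns it into an equation in eight variables with the same length set.

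It remains to show that a pair $(p,q)$ with $h\le p<q$ lies outside $B\cup C\up$ if and only if it equals $(z_n,z_{n+1})$ for some $n\geq1$.

\medskip
\noindent\textbf{Stages:} The first \emph{stage} of $(p,q)$ is $(p,q)$ itself. If $(x,y)$ is a stage and $x$ does not divide $y$, the next stage is $(y\bmod x,\ x)$. Every stage satisfies $0<x<y$. We use two observations.
\begin{enumerate}
\item[(a)] If some stage is in $B$, then $(p,q)\in B\cup C\up$.
\item[(b)] If $\gcd(p,q)=1$ and $(p,q)\in B\cup C\up$, then some stage is in $B$.
\end{enumerate}
To prove them, start from $(p,q)$ and repeatedly subtract the smaller entry from the larger, until the entries are equal. Among pairs of positive integers, such a subtraction is the only way to undo one of the two maps that define $C\up$. So $(p,q)\in C\up$ if and only if this process meets a pair in $C$. The set $C$ is symmetric, so we may ignore the order of the entries. The pairs that are met are then the pairs $(x',y'-jx')$, where $(x',y')$ is a stage, $j\geq0$ and $y'-jx'\geq x'$.

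For (a), let $(x,y)\in B$ be a stage. If it is the first one, then $(p,q)\in B$. Otherwise the preceding stage is $(y,y')$, with $y'>y$ and $y'\bmod y=x$. So the pair $(y,x+y)\in C$ is met.

For (b), we may assume that $(p,q)\in C\up$. Then $(y,x+y)$ is met for some $(x,y)\in B$. Subtraction preserves the greatest common divisor, so $\gcd(x,y)=1$. Together with $7\le x\le y$, this gives $x<y$. By the description of the pairs that are met, there is a stage $(y,y')$ with $y'\equiv x\pmod y$. The next stage is $(x,y)$.

\medskip
\noindent\textbf{Correct histories are missing:} Let $(p,q)=(z_n,z_{n+1})$ with $n\geq1$. By \eqref{eq:div}, its stages are the pairs $(z_i,z_{i+1})$ for $i=n,\ldots,0$, and $\gcd(p,q)=z_0=1$. The stage with $i=0$ is not in $B$, because $z_0<h$. Let $i\geq1$. Either $(z_i,z_{i-1})=(h,1)$ or $z_{i-1}\geq h$, so the stage is not in $B_0$. By Lemma~\ref{lem:quotient}, applied with $r=z_{i-1}$ and $x=z_i$, it is not in $B_1$ or $B_2$. By (b), we have $(p,q)\notin B\cup C\up$.

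\medskip
\noindent\textbf{Missing pairs are correct histories:} Let $h\le p<q$ and $(p,q)\notin B\cup C\up$. By (a), no stage is in $B$. Let $(x,y)$ be the last stage with $x\geq h$. Then $(y\bmod x)<h$. Since $(x,y)\notin B_0$, we have $x=z_1$ and $y\bmod x=z_0$.

We now work back towards the first stage. Suppose that a stage $(x,y)$ has $x=z_n$ and $y\bmod x=z_{n-1}$ for some $n\geq1$. It is not in $B_1$ or $B_2$, so Lemma~\ref{lem:quotient} gives $y=z_{n+1}$. The preceding stage, if there is one, is therefore $(z_{n+1},y')$ with $y'\bmod z_{n+1}=z_n$. By induction, $(p,q)=(z_n,z_{n+1})$ for some $n\geq1$.
\end{proof}

For instance, Example~\ref{ex:rule} yields an equation in which every pair of lengths occurs except $(7,8)$, $(8,63)$, $(63,512)$, $(512,32319)$, and so on.

\section{The Undecidability Theorems}
\label{sec:undec}

In this section we show that admissible rules simulate counter machines, and we answer the three questions from the introduction.

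\subsection{Recalling Counter Machines}

A \emph{counter machine} has states $1,\ldots,k$ and $d\geq1$ counters. A \emph{configuration} $(s,c_1,\ldots,c_d)$ consists of a state and a natural number for each counter. Its \emph{view} consists of the state and the set of counters that are zero, so there are $2^dk$ views. The transition function assigns to each view a new state and a change $e_i\in\{-1,0,1\}$ for each counter, and it never decrements a counter that is zero. The machine starts in the configuration $K_0=(1,0,\ldots,0)$ and runs forever through configurations $K_0,K_1,K_2,\ldots$. Some of its states are designated as \emph{signal states}.

Counter machines can compute every partial recursive function~\cite{minsky}. Hence, from an index of a recursively enumerable set $R\subseteq\N$, we can construct a machine that lists $R$ without repetition, in the following sense. For each $n\in R$ there is exactly one time at which the machine is in a signal state with $c_1=n$, and it is in a signal state at no other time.

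\subsection{Computation Histories as Remainder Sequences}

We store the counters as exponents of primes, following Minsky~\cite{minsky} and Conway~\cite{conway}. When $\gamma_x=0$, the recurrence \eqref{eq:rec} multiplies $z_{n-1}$ by a rational number, and this can raise or lower those exponents. However, the multiplier is selected by $z_n$ and not by $z_{n-1}$. We therefore keep the configurations in the terms of odd index, and we use the terms of even index to carry a copy of the current view.

Fix a counter machine. Let $\pi_1=2,\pi_2,\ldots,\pi_d$ be the first $d$ primes, and let $\pi$ be their product. Choose a prime $\ell>\max(\pi,2^dk)$, and put $N=\pi^3\ell$. Identify the views with the numbers $1,\ldots,2^dk$. Then $\pi$, all states and all views are invertible modulo $\ell$. We write $\nu_{\pi_i}(z)$ for the exponent of $\pi_i$ in a positive integer $z$.
\begin{itemize}
\item The number $z$ \emph{stores} the configuration $(s,c_1,\ldots,c_d)$ if $z\equiv s\pmod\ell$ and $\nu_{\pi_i}(z)=c_i+1$ for all $i$.
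\item The number $z$ \emph{announces} the view $\theta$ if $z\equiv\theta\pmod\ell$ and $z\equiv1\pmod{\pi^3}$.
\end{itemize}
No number does both, since the first kind is even and the second is odd. The class of $z$ modulo $N$ determines whether $z$ stores a configuration and, if so, the view of that configuration. It also determines whether $z$ announces a view, and which one.

\begin{lemma}\label{lem:simulate}
From a counter machine one can compute an admissible rule such that, for all $t\geq0$, the term $z_{2t+1}$ stores $K_t$ and the term $z_{2t+2}$ announces the view of $K_t$. Its sequence satisfies $z_{n+1}/z_n\to\infty$.
\end{lemma}

\begin{proof}
We use the modulus $N$ above. Choose $h\geq7$ with $h\equiv\pi\pmod{\pi^2}$ and $h\equiv1\pmod\ell$, so that $h$ stores $K_0$. We choose the triple for the class of $x$ as follows.

\medskip
\noindent\textbf{Reading:} Suppose that $x$ stores a configuration with view $\theta$. Take $\beta=1$, and choose $0\le\gamma<\alpha$ with
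\[
\alpha\equiv\gamma\equiv0\pmod{\pi^3},\qquad \alpha x\equiv-1\pmod\ell,\qquad \gamma x\equiv\theta\pmod\ell .
\]
This is possible by the Chinese Remainder Theorem, since $x$ is invertible modulo $\ell$.

\medskip
\noindent\textbf{Updating:} Suppose that $x$ announces a view with state $s$, for which the machine moves to state $s'$ with changes $e_1,\ldots,e_d$. Take $\beta=\pi$ and $\gamma=0$, and choose $\alpha\geq1$ with
\[
\alpha x+\pi\equiv\prod_{i=1}^d\pi_i^{\,e_i+1}\pmod{\pi^3},\qquad s(\alpha x+\pi)\equiv\pi s'\pmod\ell .
\]
This is possible because $x$ is invertible modulo $N$ and $s$ is invertible modulo $\ell$. Since $0\le e_i+1\le2$, the first congruence gives $\nu_{\pi_i}(\alpha x+\pi)=e_i+1$.

\medskip
All these conditions depend only on the class of $x$ modulo $N$. For every other class we take the triple $(1,1,0)$.

We show by induction on $t$ that $z_{2t}\equiv1\pmod{\pi^3}$ and that $z_{2t+1}$ stores $K_t$. This holds for $t=0$. If it holds for $t$, then the next step is a reading step, and
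\[
z_{2t+2}=z_{2t}(\alpha z_{2t+1}+1)+\gamma z_{2t+1} .
\]
This is congruent to $1$ modulo $\pi^3$ and to the view of $K_t$ modulo $\ell$. So $z_{2t+2}$ announces the view of $K_t$, and the following step is an updating step. Let $K_t=(s,c_1,\ldots,c_d)$. Since $z_{2t+1}$ stores $K_t$, it is divisible by $\beta=\pi$. With the value of $\alpha$ for this updating step,
\[
z_{2t+3}=\frac{z_{2t+1}}{\pi}\,(\alpha z_{2t+2}+\pi).
\]
The exponent of $\pi_i$ in this number is $c_i+e_i+1$, and its residue modulo $\ell$ is $s'$. So it stores $K_{t+1}$. This completes the induction and also shows that the rule is admissible.

Finally, \eqref{eq:div} gives $z_{n+1}/z_n\geq z_{n-1}/\pi$, which tends to infinity.
\end{proof}

\subsection{The Undecidability Theorems}

\begin{theorem}\label{thm:re}
From an index of a recursively enumerable set $R\subseteq\N$ one can compute a word equation $E_R$ in at most eight variables with the following properties.
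\begin{enumerate}
\item The map $(p,q)\mapsto\nu_2(p)-1$ is a bijection from the missing pairs of $E_R$ onto $R$.
\item If $R$ is infinite, and $p_1<p_2<\cdots$ are the first entries of the missing pairs, then $p_{j+1}/p_j\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a counter machine that lists $R$ without repetition, and take its rule from Lemma~\ref{lem:simulate}. Let $P$ be the set of even numbers whose residue modulo $\ell$ is a signal state, and apply Theorem~\ref{thm:missing}. The terms $z_{2t}$ are odd, and the terms $z_{2t+1}$ are even. So the missing pairs are the pairs $(z_{2t+1},z_{2t+2})$ for which the state of $K_t$ is a signal state. Since $\nu_2(z_{2t+1})-1$ is the first counter of $K_t$, the first property follows. The second follows from $z_{n+1}/z_n\to\infty$.
\end{proof}

We use the standard facts that, given an index of $R$, the problem ``$R=\emptyset$'' is $\Pi^0_1$-complete and the problem ``$R$ is finite'' is $\Sigma^0_2$-complete~\cite{soare}. In the next three theorems, $E$ ranges over word equations over $\Sigma$ in at most eight variables.

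\begin{theorem}\label{thm:universal}
The problem of deciding whether $L(E)=\N^2$ is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
The problem is in $\Pi^0_1$, because membership in $L(E)$ is decidable. By Theorem~\ref{thm:re}, we have $L(E_R)=\N^2$ if and only if $R=\emptyset$.
\end{proof}

\begin{theorem}\label{thm:presburger}
The problem of deciding whether $L(E)$ is Presburger-definable is $\Sigma^0_2$-complete. The same holds for deciding whether $L(E)$ is recognized by a finite automaton that reads the two numbers in parallel in a fixed integer base greater than $1$.
\end{theorem}

\begin{proof}
Each property says that there is a formula, or an automaton, that agrees with $L(E)$ on all pairs. Agreement on one pair is decidable, so both problems are in $\Sigma^0_2$.

If $R$ is finite, then $L(E_R)$ is cofinite, and it has both properties. Now let $R$ be infinite, and suppose that $L(E_R)$ has one of them. Both classes of sets are closed under complement and projection, so the set $\{p_1,p_2,\ldots\}$ of Theorem~\ref{thm:re} is Presburger-definable or recognizable. In the first case it contains an infinite arithmetic progression. In the second case, by the pumping lemma, it contains numbers whose counts of digits form an infinite arithmetic progression. In both cases the ratios $p_{j+1}/p_j$ are bounded, which contradicts Theorem~\ref{thm:re}. So each property holds for $E_R$ if and only if $R$ is finite.
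\end{proof}

\begin{theorem}\label{thm:compute}
Consider only equations $E$ with at most one missing pair, so that $L(E)$ is Presburger-definable. No algorithm computes a Presburger formula for $L(E)$ from every such $E$. Moreover, no computable function of the size of $E$ bounds the size of the shortest such formula.
\end{theorem}

\begin{proof}
Given a Turing machine, let $R$ be $\{0\}$ if the machine halts and $\emptyset$ otherwise. Then $E_R$ has at most one missing pair, and it has one exactly when the machine halts. From a Presburger formula for $L(E_R)$ we could decide which case holds. This proves the first claim.

Suppose that there were a computable bound. List the finitely many formulas within the bound for $E_R$, and keep those that are false at exactly one pair. This is effective, and we can compute the pair for each of them. If $E_R$ has a missing pair, it is one of these finitely many pairs. Testing each of them for membership in $L(E_R)$ would therefore decide whether the machine halts.
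\end{proof}

Undecidability also appears for one fixed equation, if we ask about a residue class of lengths.

\begin{corollary}
There is a word equation $E$ in at most eight variables for which the following problem is undecidable: given $n$, does $L(E)$ contain every pair $(p,q)$ with $p\equiv2^{n+1}\pmod{2^{n+2}}$?
\end{corollary}

\begin{proof}
Take $E=E_R$ for a nonrecursive $R$. The answer is yes if and only if $n\notin R$.
\end{proof}

\subsection{What Remains Open?}

We do not settle the corresponding questions when the lengths of \emph{all} variables are recorded. Our proofs depend on hiding the lengths of the auxiliary variables.

We also do not settle the case of a single length. The following example shows that it contains open problems of number theory.

\begin{example}
Consider the formula
\[
Sa=aS\ \wedge\ TabS=abST\ \wedge\ (X=\epsilon\ \vee\ X=a\ \vee\ X=aaSST\ \vee\ X=aaaaSST).
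\]
Its first two equations say that $S=a^s$ and $T=(aba^s)^i$ for some $s,i\in\N$. So the possible lengths of $X$ are $0$, $1$, the numbers $(i+2)(s+2)-2$, and the numbers $(i+2)(s+2)$. Hence $n$ is missing if and only if $n$ and $n+2$ are both prime. No infinite arithmetic progression consists of primes. So the set of lengths of $X$ is Presburger-definable if and only if there are only finitely many twin primes.
\end{example}

\section{Related Work}
\label{sec:related}

Marchenkov~\cite{marchenkov} and Durnev~\cite{durnev} proved that the positive $\forall\exists$ theory of word equations is undecidable. Ganesh et al.~\cite{gmsr} gave a proof in which a formula describes all strings that fail to code an accepting computation of a two-counter machine. Day, Ganesh, Grewal and Manea~\cite{dggm} studied decision problems, including regularity, for languages expressed by word equations. Freydenberger~\cite{freydenberger} obtained undecidability results and non-recursive trade-offs for regular expressions with backreferences. We share with this line of work the classical method of describing invalid computations, and Theorem~\ref{thm:compute} follows a pattern due to Hartmanis~\cite{hartmanis}. These encodings, however, keep the computation in the letters of a word. The information is lost on passing to lengths, because a valid computation has the same length as many invalid ones. Theorem~\ref{thm:universal} shows that the universal quantifiers need only range over two lengths.

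Lin and Majumdar~\cite{lm} showed that the length set of $XabY=YabX$ is not Presburger-definable, and they related quadratic equations to Presburger arithmetic with divisibility. Day and Konefal~\cite{dk} showed that the existentially definable relations of that theory can be built from length sets of word equations. We know of no earlier treatment of the three questions studied here.

Undecidability of word equations with length constraints was announced by Li (see~\cite{ms}) and by Gambhir~\cite{gambhir}. Mansutti and Starchak~\cite{ms} gave another proof, based on a three-number version of Euclid's algorithm. The proofs in~\cite{gambhir,ms} use length constraints to intersect several length sets, and in this way they define multiplication. Both use divisibility to pin down a product, a device that~\cite{ms} credits to Kosovskii and Lipshitz. Condition (i) of Lemma~\ref{lem:quotient} is a test of the same kind.

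If any number of lengths may be recorded, the bare undecidability of Presburger-definability can be deduced from these theorems. Given an instance, one conjoins its equations with the example of Lin and Majumdar in fresh variables, and one adds a disjunct that produces all length vectors violating its length constraints. The resulting length set is Presburger-definable exactly when the instance is unsatisfiable. This argument does not give the bound of two lengths, the $\Sigma^0_2$-hardness, or the undecidability of whether all lengths occur.

Our proofs use neither these theorems nor Hilbert's Tenth Problem, and the source of undecidability is different. In fact, satisfiability of $E_R$ together with a Presburger constraint on $|X|$ and $|Y|$ is decidable, uniformly in the index of $R$. If the constraint has finitely many solutions, we test each of them. Otherwise its solutions include an infinite arithmetic progression of pairs, and by Theorem~\ref{thm:re} these cannot all be missing.

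\end{document}
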